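\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}

\title{Minimax Complexity of Lipschitz Bi-Level Optimization under H\"older Growth: Values, Ranks, and Soft Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in fixed dimension and up to logarithmic factors, how many evaluations are needed to minimize an upper-level objective $G$ globally over the set $\Theta\subset\R^d$ of global minimizers of a lower-level objective $L$. Both objectives are Lipschitz and may be nonconvex. We assume that $L$ has growth of order $p$ away from $\Theta$, that $G$ has growth of order $s$ on $\Theta$, and that $\Theta$ satisfies a covering condition of dimension $\kappa\le d$, all with known constants. Locating the solution to accuracy $\eps$ then takes $\eps^{-E}$ evaluations, where $E=\kappa(s-1)+ds(p-1)$. If values of $L$ can only be compared, as in hard-quantile selection, the exponent becomes $\max\{E,\,dsp(p-1)\}$ for $\kappa<d$, and no finite budget suffices for $\kappa=d$. For $\kappa=d$, the soft-quantile particle method SCB$^2$O of Chao et al.\ attains the optimal rate, with a fixed step size and geometric parameter schedules. We also treat lower-level problems with $n\ge1$ parameters, under joint growth conditions that allow a discontinuous best-response value. There the optimal exponent is $n(ps-1)+dps$, and a nested soft-quantile method attains it.
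\end{abstract}

\section{Introduction}

Many learning and design problems have a whole set of optimal solutions, and a second criterion is used to choose among them. This leads to the bi-level problem
\begin{equation}\label{eq:problem}
\ts\in\arg\min_{\theta\in\Theta}G(\theta),\qquad \Theta:=\arg\min_{\theta\in\R^d}L(\theta).
\end{equation}
We are interested in solving \eqref{eq:problem} globally when $L$ and $G$ are nonconvex and are available only through evaluations. The set $\Theta$ may then be curved or disconnected. An algorithm must decide which of its points are close enough to $\Theta$ for their values of $G$ to matter.

Consensus-based optimization (CBO) offers two rules for this decision. The method CB$^2$O of Garc\'ia Trillos, Li, Riedl and Zhu \cite{cb2o} keeps a fixed fraction of the particles, those with the smallest values of $L$. This rule uses only ranks. Like $\Theta$ itself, it is unchanged when $L$ is composed with an increasing function. The method SCB$^2$O of Chao, Sun, Riedl, Khadiv and Etesami \cite{chao} replaces the cut by a soft quantile. It gives up the invariance in exchange for a locally Lipschitz consensus map, which leads to a finite-particle convergence theorem. The mean-field constant in that theorem is doubly exponential in the Gibbs parameter, and the Gibbs parameter diverges as the accuracy is refined.

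This leaves three questions. What is the true cost of solving \eqref{eq:problem}? Is softening only a device for the proof, or do ranks carry too little information? And what happens when the lower-level problem depends on an upper-level variable, a case left open in \cite[Appendix F]{chao}? We answer them for Lipschitz objectives with H\"older growth of known orders $p$ and $s$ at the two levels. Our contributions are the following.

\begin{itemize}
\item We find the minimax number of evaluations, up to logarithms, both for algorithms that read the values of $L$ and for algorithms that only compare them (Theorem~\ref{thm:minimax}). When $\Theta$ has dimension less than $d$, ranks lose a power of the accuracy for every $p\ge2$. When $\Theta$ is unrestricted, no rank-based method has a guarantee that is uniform over the class.

\item We prove that the discrete SCB$^2$O iteration, with geometric schedules for its two temperature parameters, is minimax optimal up to logarithms when $\Theta$ is unrestricted (Theorem~\ref{thm:soft}). The number of particles is polynomial in $1/\eps$ and the step size is fixed. The proof uses no mean-field limit, and our conditions on $L$ and $G$ are weaker than those of \cite{chao}.

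\item For parameterized lower-level problems we give a nested soft-quantile method and a matching lower bound (Theorem~\ref{thm:nested}). The growth conditions are imposed jointly in both variables. We need neither an error bound for each value of the parameter nor continuity of the best-response value.
\end{itemize}

\subsection{Related Work}

\textbf{Bi-level optimization.}
Complexity results for nonconvex bi-level problems mostly concern stationary points. See \cite{cao} for problem \eqref{eq:problem}, \cite{aghasi} for zeroth-order methods, and \cite{masiha} for manifolds of lower-level minimizers. Bolte et al.\ \cite{bolte} prove geometric and computational hardness results for general bi-level programs. We use two established ideas: penalization under a H\"olderian error bound (see \cite{chen}) and relaxation of lower-level optimality by a small tolerance (see \cite{lin}). We are not aware of earlier matching bounds for the global problems considered here.

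\textbf{Consensus-based optimization.}
CBO was introduced in \cite{pinnau}, and its global analysis through a quantitative Laplace principle is due to \cite{fkr}. Later finite-particle results for single-level problems include \cite{byeon,bianchi,bonandin,fhkm}. A multiscale variant for multi-level problems is proposed in \cite{herty}. The closest works to ours are \cite{cb2o,chao}, and Lemma~\ref{lem:laplace} is a finite-sample counterpart of their Laplace principles.

\textbf{Lipschitz optimization.}
For a single objective, hierarchical refinement has a cost governed by the size of the near-optimal sets \cite{perev,munos}. Lower bounds come from hiding a narrow well \cite{nemirovski}. Our bounds for value-based algorithms adapt these two techniques. In the single-level problem, algorithms that use only the order of the values achieve essentially the same rates \cite{munos,bartlett}; see also \cite{scheinberg} for recent work on comparison oracles. Theorem~\ref{thm:minimax} shows that this equivalence breaks down when a second level is added.

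\section{Problem Setting}

We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for the closed ball. An $r$-net of a set is a subset that comes within $r$ of each of its points. The two optimality gaps are
\[
\ell(\theta):=L(\theta)-L_{\min},\qquad g(\theta):=G(\theta)-G(\ts).
\]
Note that $g$ may be negative outside $\Theta$. Constants $c,C$, and those implied by $\lesssim$, may depend on the dimensions, the constants in the assumptions, and the fixed ingredients $\psi,\rho_0,\lambda,\sigma,\Delta t$ of the particle method. They never depend on the instance, the accuracy or the failure probability.

\subsection{Problem Class and Oracles}

Fix $p,s\ge1$, $H\ge1$ and $\kappa\in\{0,\dots,d\}$.

\begin{assumption}\label{ass:class}
The set $\Theta$ contains a point $\ts$ with $|\ts|\le1$, and the following hold.
\begin{enumerate}
\item[I.] \textbf{Regularity.} $L$ and $G$ are $H$-Lipschitz, and $\sup G-\inf G\le H$.
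\item[II.] \textbf{Lower-level growth.} $\min\{\dist(\theta,\Theta),1\}^p\le H\ell(\theta)$ for all $\theta$.
\item[III.] \textbf{Upper-level growth.} $\min\{|\theta-\ts|,1\}^s\le Hg(\theta)$ for all $\theta\in\Theta$.
\item[IV.] \textbf{Dimension of $\Theta$.} If $\kappa<d$, then for all $x$ and $0<r\le R\le1$, the set $\Theta\cap B_R(x)$ can be covered by $H(R/r)^\kappa$ balls of radius $r$. For $\kappa=d$ nothing is required.
\end{enumerate}
\end{assumption}

\begin{remark}
After rescaling, the conditions on $L$ and $G$ in \cite{chao} imply Assumption~\ref{ass:class} with $\kappa=d$, $p=\max\{1,1/\nu_L\}$ and $s=\max\{1,1/\nu_G\}$, where $\nu_L,\nu_G$ are their exponents. They impose growth of $G$ on every thin tube around $\Theta$. Letting the width of the tube tend to zero gives III.
\end{remark}

An algorithm chooses query points adaptively, possibly at random, and returns a point $\widehat\theta$. It may depend on $\eps$ and on $d,\kappa,p,s,H$. A \emph{value-based} algorithm receives $L(\theta)$ and $G(\theta)$ at each query. A \emph{rank-based} algorithm receives $G(\theta)$ and the ordering by $L$, with ties, of all points queried so far.

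Let $Q_{\rm val}(\eps)$ and $Q_{\rm rank}(\eps)$ be the smallest query budgets with which an algorithm of each type achieves $\Prob(|\widehat\theta-\ts|\le\eps)\ge2/3$ on every instance satisfying Assumption~\ref{ass:class}. We write $Q(\eps)\approx\eps^{-E}$ if, for all small $\eps$,
\[
c\,\eps^{-E}\le Q(\eps)\le C\eps^{-E}\log^C(1/\eps).
\]

\subsection{Soft Consensus-Based Bi-Level Optimization (SCB$^2$O)}

\begin{assumption}\label{ass:selector}
The selector $\psi:\R\to(0,1)$ is an increasing bijection, and $c_-e^{-t}\le\psi(-t)\le C_-e^{-t}$ for all $t\ge0$, with constants $c_-,C_->0$.
\end{assumption}

The sigmoid is an example. We recall the method of \cite{chao}. Given particles $\theta^1_k,\dots,\theta^N_k$, the soft quantile $q_k$ and the consensus point $m_k$ are defined by
\begin{equation}\label{eq:consensus}
\eta_k^i:=\psi\Big(\frac{q_k-L(\theta_k^i)}{\tau_k}\Big),\qquad
\frac1N\sum_{i=1}^N\eta_k^i=\beta,\qquad
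m_k:=\frac{\sum_i\theta_k^i\,\eta_k^i\,e^{-\alpha_kG(\theta_k^i)}}{\sum_i\eta_k^i\,e^{-\alpha_kG(\theta_k^i)}}.
\end{equation}
The particles start i.i.d.\ with law $\rho_0$ and move by
\begin{equation}\label{eq:update}
\theta_{k+1}^i=\theta_k^i-\lambda\Delta t\,(\theta_k^i-m_k)+\sigma\sqrt{\Delta t}\,|\theta_k^i-m_k|\,\xi_k^i,
\end{equation}
where the $\xi_k^i$ are independent standard Gaussian vectors. The hard-quantile rule replaces $\eta^i_k$ by the indicator of the $\lceil\beta N\rceil$ smallest values of $L$. It is rank-based.

We state the conditions on the dynamics for a swarm in $\R^n$. For problem \eqref{eq:problem} we take $n=d$.

\begin{assumption}\label{ass:dynamics}
The law $\rho_0$ has a finite first moment and a density bounded away from zero on $B_3(0)$. The parameters $\lambda,\sigma,\Delta t>0$ satisfy $(1-\lambda\Delta t)^2+n\sigma^2\Delta t<1$.
\end{assumption}

The last inequality is the discrete form of the usual condition $2\lambda>n\sigma^2$.

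\textbf{Parameter schedule.}
To an accuracy $u\in(0,1]$ we attach a distance tolerance, a lower-level tolerance and a sampling radius:
\begin{equation}\label{eq:scales}
w(u):=\frac{u^s}{2^{s+4}H^2},\qquad \delta(u):=\frac{w(u)^p}{H},\qquad \varrho(u):=\frac{\delta(u)}{4H}.
\end{equation}
Let $X:=|(1-\lambda\Delta t)e_1+\sigma\sqrt{\Delta t}\,\xi|$, with $\xi$ standard Gaussian in $\R^n$. Since $\E X^2<1$, the number $\gamma:=-\E\log X$ is positive. Given $\eps\le1/2$ and $\Lambda\ge1$, set
\begin{equation}\label{eq:schedule}
K:=\Big\lceil\frac{\log(1/\eps)}{\gamma}\Big\rceil,\quad
u_k:=\frac{e^{-\gamma(k+1)}}{12K},\quad
\tau_k:=\frac{\delta(u_k)}{\Lambda},\quad
\alpha_k:=\frac{\Lambda}{2Hw(u_k)},\quad
\pi_n:=\frac{\eps^{n(ps-1)}}{K^{nps+3/2}}.
\end{equation}

\subsection{Parameterized Lower-Level Problems}\label{sec:param}

Now let $L$ and $G$ be functions of $z=(\phi,\theta)\in\R^n\times[0,1]^d$, with $n\ge1$. The optimistic bi-level problem is
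\[
z^\star=(\phi^\star,\ts)\in\arg\min_{z\in\Gamma}G(z),\qquad
\Gamma:=\{\ell=0\},\qquad
\ell(\phi,\theta):=L(\phi,\theta)-\min_{\theta'}L(\phi,\theta').
\]

\begin{assumption}\label{ass:param}
We have $|\phi^\star|\le1$, and parts I--III of Assumption~\ref{ass:class} hold with $z,z^\star,\Gamma$ in place of $\theta,\ts,\Theta$.
\end{assumption}

The distance to $\Gamma$ is measured in both variables. The lower-level solution set may therefore jump as $\phi$ varies, and so may the best-response value $G_{\rm br}(\phi):=\min\{G(\phi,\theta):(\phi,\theta)\in\Gamma\}$. We write $Q_{\rm par}(\eps)$ for the value-based complexity of locating $z^\star$ in this class.

\textbf{Nested SCB$^2$O.}
At step $k$, let $\{\theta^1,\dots,\theta^{M_k}\}$ be a grid that is a $\varrho(u_k)$-net of $[0,1]^d$, with $M_k\lesssim\varrho(u_k)^{-d}$. For each outer particle $\phi_k^i$ separately, compute the soft-quantile weights $\eta_k^{ij}$ of the values $L(\phi_k^i,\theta^j)$, $j\le M_k$, with temperature $\tau_k$ and level $\beta_k=\psi(0)/M_k$. Set
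\begin{equation}\label{eq:nested}
\widehat z_k:=\frac{\sum_{i,j}(\phi_k^i,\theta^j)\,\eta_k^{ij}\,e^{-\alpha_kG(\phi_k^i,\theta^j)}}{\sum_{i,j}\eta_k^{ij}\,e^{-\alpha_kG(\phi_k^i,\theta^j)}}.
\end{equation}
The outer particles follow \eqref{eq:update}, with $m_k$ the $\phi$-component of $\widehat z_k$. Thus the outer swarm performs ordinary CBO on the relaxed value $-\alpha_k^{-1}\log\sum_j\eta_k^{ij}e^{-\alpha_kG(\phi_k^i,\theta^j)}$.

\section{Main Theoretical Results}

We begin with the complexity of problem \eqref{eq:problem}.

\begin{theorem}[Minimax complexity from values and from ranks]\label{thm:minimax}
Let $d\ge1$, $\kappa\in\{0,\dots,d\}$ and $p,s\ge1$, and let $H$ be sufficiently large in terms of $d,p,s$. Put
\[
E:=\kappa(s-1)+ds(p-1).
\]
For the class defined by Assumption~\ref{ass:class}, the following hold.
\begin{enumerate}
\item[(i)] $Q_{\rm val}(\eps)\approx\eps^{-E}$. The lower bound persists if each query also reveals the germs of $L$ and $G$, and hence any derivatives that exist.
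\item[(ii)] If $\kappa<d$, then $Q_{\rm rank}(\eps)\approx\eps^{-\max\{E,\;dsp(p-1)\}}$.
\item[(iii)] If $\kappa=d$ and $\eps<1/2$, then $Q_{\rm rank}(\eps)=\infty$. More precisely, every rank-based algorithm that stops almost surely on each instance satisfies
\[
\inf_{(L,G)}\Prob\big(|\widehat\theta-\ts|\le\eps\big)\le\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The upper bounds are achieved by deterministic refinement algorithms.

The second exponent in (ii) has the following origin. To compare upper-level values reliably, one must know $\Theta$ to within $w\asymp\eps^s$. One must therefore recognize lower-level gaps of size $\delta\asymp w^p$. A value-based method adds $\delta$ to the best value it has seen. A rank-based method has to use a point as its threshold. A point at distance about $\delta$ from $\Theta$ has gap at most of order $\delta$, but its gap can be as small as $\delta^p$. To beat this point one must find a well of radius $\delta^p$ inside a ball of radius $\delta$. That takes $\delta^{-d(p-1)}\asymp\eps^{-dsp(p-1)}$ queries.

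Part (iii) applies to hard-quantile CB$^2$O with any number of particles, any schedule and any almost surely finite stopping rule, provided these are chosen from the constants of the class and the observed ranks and $G$-values. It does not exclude guarantees whose parameters are tuned to the individual instance, or variants that add a numerical slack to the threshold. The soft quantile does admit a uniform guarantee.

\begin{theorem}[SCB$^2$O attains the minimax rate for $\kappa=d$]\label{thm:soft}
Let Assumptions~\ref{ass:class}, \ref{ass:selector} and \ref{ass:dynamics} hold with $\kappa=n=d$. There are constants $c,C>0$ such that the following is true for all $\eps,\vartheta\in(0,1/2]$. Run \eqref{eq:consensus}--\eqref{eq:update} with the schedule \eqref{eq:schedule} and with
\[
0<\beta\le c\,\pi_d,\qquad N\ge C\pi_d^{-1}\log\frac K\vartheta,\qquad \Lambda\ge C\log\frac{N}{\vartheta\eps}.
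\]
Then
\[
\Prob\big(|m_k-\ts|\le e^{-\gamma k}\ \text{ for all }0\le k\le K\big)\ge1-\vartheta .
\]
On this event $|m_K-\ts|\le\eps$. For fixed $\vartheta$ and the smallest admissible $N$, the run uses $O(\eps^{-d(ps-1)}\log^C(1/\eps))$ evaluations.
\end{theorem}

The proof is in Appendix~\ref{app:soft}. For $\kappa=d$ we have $E=d(ps-1)$, so the rate matches Theorem~\ref{thm:minimax}(i). A single uniform sample of the same final resolution has about $\eps^{-dps}$ points, so the dynamics saves a factor $\eps^{-d}$.

\begin{theorem}[Parameterized problems]\label{thm:nested}
Let $n,d\ge1$ and $p,s\ge1$.
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{ass:selector}, \ref{ass:dynamics} and \ref{ass:param} hold. There is a constant $C$ such that, for $\eps,\vartheta\in(0,1/2]$, $N\ge C\pi_n^{-1}\log(K/\vartheta)$ and $\Lambda\ge C\log(N/(\vartheta\eps))$, nested SCB$^2$O satisfies
\[
\Prob\big(|\widehat z_k-z^\star|\le e^{-\gamma k}\ \text{ for all }0\le k\le K\big)\ge1-\vartheta .
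\]
\item[(ii)] If $H$ is sufficiently large in terms of $n,d,p,s$, then
\[
Q_{\rm par}(\eps)\approx\eps^{-n(ps-1)-dps},
\]
and nested SCB$^2$O attains this rate.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nested}. The factor $\eps^{-d}$ saved in Theorem~\ref{thm:soft} is lost as soon as there is one parameter. At each candidate $\phi$, a slightly deeper lower-level minimum may be hidden anywhere in the domain. This is why a grid suffices as the inner swarm: in the worst case, no inner solver improves the exponent.

\section{Examples}

\textbf{Sharp and quadratic growth.}
Table~\ref{tab} lists the exponents in three cases. For $\kappa<d$, ranks have a strictly larger exponent than values exactly when
\[
ds(p-1)^2>\kappa(s-1).
\]
This holds for every $p\ge2$ and never for $p=1$. The instances that force the exponent $dsp(p-1)$ have at most three lower-level minimizers, so this loss does not come from a complicated set $\Theta$.

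\begin{table}[h]
\centering
\caption{Minimax exponent of $1/\eps$. Exponent $0$ means polylogarithmic cost.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Growth & Values & Ranks, $\kappa<d$ & Ranks, $\kappa=d$ & Parameterized\\
\midrule
$p=1,\ s=1$ & $0$ & $0$ & $\infty$ & $d$\\
$p=1,\ s=2$ & $\kappa$ & $\kappa$ & $\infty$ & $n+2d$\\
$p=2,\ s=2$ & $\kappa+2d$ & $4d$ & $\infty$ & $3n+4d$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{A discontinuous best response.}
Take $n=d=1$, an unknown $a\in[-1,1]$, and
\[
L(\phi,\theta)=\theta\min\{|\phi-a|,1\},\qquad G(\phi,\theta)=-\theta .
\]
Then $\Gamma=\{\theta=0\}\cup\{\phi=a\}$ and $z^\star=(a,1)$. Assumption~\ref{ass:param} holds with $p=2$, $s=1$ and $H=2$, so nested SCB$^2$O finds $z^\star$ with $\eps^{-3}$ evaluations up to logarithms.

For every $\phi\ne a$, the best response is $0$ and $L(\phi,\cdot)$ induces the same ordering of $[0,1]$. If $a$ is drawn uniformly, a method that sees only exact best responses, or only ranks at fixed $\phi$, almost surely learns nothing about $a$. The outer swarm therefore needs the relaxed value from Section~\ref{sec:param}. Replacing it by the exact value $G_{\rm br}$ would make the method fail.

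\section{Conclusion}

We determined the minimax exponents of global bi-level optimization for Lipschitz objectives with H\"older growth, both for a fixed lower-level problem and for a parameterized one. Soft-quantile consensus methods attain these exponents when no dimension bound on the lower-level solution set is assumed. The soft quantile of \cite{chao} thus has a role beyond making the consensus map regular. It supplies a numerical tolerance for the lower-level problem. A method restricted to ranks has to construct such a tolerance from comparisons, which can cost a power of the accuracy and, for unrestricted $\Theta$, cannot be done with any uniform budget.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\begin{itemize}
\item \textbf{Supporting Results: \ref{app:support}}
\item \textbf{Proof of Theorem~\ref{thm:minimax}: \ref{app:minimax}}
\item \textbf{Proof of Theorem~\ref{thm:soft}: \ref{app:soft}}
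\item \textbf{Proof of Theorem~\ref{thm:nested}: \ref{app:nested}}
\item \textbf{Limitations: \ref{app:limits}}
\end{itemize}

\section{Supporting Results}\label{app:support}

When $u$ is fixed, we write $w,\delta,\varrho$ for the quantities in \eqref{eq:scales}. Note that $\delta\le w<1$. By Assumption~\ref{ass:class}.II,
\begin{equation}\label{eq:near}
\ell(\theta)\le\delta\quad\Longrightarrow\quad\dist(\theta,\Theta)\le w .
\end{equation}

\subsection{Points far from the solution}

\begin{lemma}\label{lem:far}
Under Assumption~\ref{ass:class}, if $u\in(0,1]$ and $|\theta-\ts|\ge u$, then
\[
g(\theta)+2H\min\{\dist(\theta,\Theta),1\}\ge16Hw
\qquad\text{and}\qquad
g(\theta)+2Hw\,\frac{\ell(\theta)}{\delta}\ge14Hw .
\]
The same holds under Assumption~\ref{ass:param}, with $z,z^\star,\Gamma$.
\end{lemma}

\begin{proof}
Let $y$ be a point of $\Theta$ nearest to $\theta$, and let $t:=\min\{|\theta-y|,1\}$. Part I gives $g(y)\le g(\theta)+Ht$. Since $u\le\min\{|y-\ts|,1\}+t$, part III gives
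\[
u^s\le2^s\big(Hg(y)+t\big)\le2^sH\big(g(\theta)+2Ht\big).
\]
This is the first claim. By part II, $t\le w(\ell(\theta)/\delta)^{1/p}\le w(1+\ell(\theta)/\delta)$, and the second claim follows.
\end{proof}

\subsection{A finite-sample Laplace principle}

\begin{lemma}\label{lem:laplace}
Let Assumption~\ref{ass:selector} hold. Let $u\in(0,1]$, $\tau=\delta/\Lambda$ and $\alpha=\Lambda/(2Hw)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:class}, suppose that at least $\beta N/\psi(0)$ particles lie in $B_\varrho(\ts)$. Then the consensus point \eqref{eq:consensus} satisfies
\[
|m-\ts|\le u+Ce^{-4\Lambda}\sum_i|\theta^i-\ts| .
\]
\item[(ii)] Under Assumption~\ref{ass:param}, suppose that some outer particle lies in $B_\varrho(\phi^\star)$, that the grid is a $\varrho$-net with $M$ points, and that $\beta=\psi(0)/M$. Then the point \eqref{eq:nested} satisfies
\[
|\widehat z-z^\star|\le u+CM^2e^{-4\Lambda}\sum_i\big(|\phi^i-\phi^\star|+\sqrt d\big).
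\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call an evaluated point $x$ \emph{far} if its distance to the solution is at least $u$. Call $x^\circ$ \emph{good} if $\ell(x^\circ)\le\delta$ and $g(x^\circ)\le\delta$. Lemma~\ref{lem:far} gives $\alpha g(x)+\ell(x)/\tau\ge7\Lambda$ for far points, while $\alpha g(x^\circ)\le\Lambda/2$. Hence
\begin{equation}\label{eq:exponent}
\frac{\ell(x)-2\delta}{\tau}+\alpha\big(g(x)-g(x^\circ)\big)\ge4\Lambda .
\end{equation}
We also use that $\psi(t)\le Ce^t$ for all $t$, and $\psi(t)\ge c\,e^t$ for $t\le0$.

(i) The particles in $B_\varrho(\ts)$ are good. At the level $L_{\min}+\delta$ they alone contribute at least $\beta N$ to $\sum_i\eta^i$. By monotonicity, $\bar q:=q-L_{\min}\le\delta$. Therefore
\[
\eta(x^\circ)\ge c\,e^{(\bar q-\delta)/\tau},\qquad \eta(x)\le Ce^{(\bar q-\ell(x))/\tau}.
\]
By \eqref{eq:exponent}, the weight of a far particle is at most $Ce^{-4\Lambda}$ times the weight of a good one. Its normalized weight is thus at most $Ce^{-4\Lambda}$. All other particles are within $u$ of $\ts$.

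(ii) Let $\bar q_i$ be the soft quantile at $\phi^i$ minus $\min_\theta L(\phi^i,\theta)$. For each $i$, some grid point has gap at most $H\varrho\le\delta$. Since $\sum_j\eta^{ij}=\psi(0)$, this forces $\bar q_i\le\delta$. Moreover $\psi(0)\le M\psi(\bar q_i/\tau)$, so $e^{\bar q_i/\tau}\ge c/M$.

Some evaluated point $x^\circ$ is within $2\varrho$ of $z^\star$. It is good because $\ell$ is $2H$-Lipschitz. We obtain
\[
\eta(x^\circ)\ge\frac cM\,e^{-\delta/\tau},\qquad\eta(x)\le Ce^{(\delta-\ell(x))/\tau}.
\]
By \eqref{eq:exponent}, each far point has normalized weight at most $CMe^{-4\Lambda}$. Summing over the $M$ grid points of each outer particle proves the claim.
\end{proof}

\subsection{The swarm covers the target at every scale}

The next result concerns only the dynamics. The distances of the particles to the consensus point behave like independent multiplicative random walks. At each step, a fraction of order at least $K^{-3/2}$ of them is at the scale needed to sample near the target.

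\begin{proposition}\label{prop:cover}
Let Assumption~\ref{ass:dynamics} hold, and let $x^\star\in\R^n$ with $|x^\star|\le1$. Let particles $x_k^i\in\R^n$ follow \eqref{eq:update}, where $m_k$ is any measurable function of the swarm at step $k$. There are constants $c_1,C_1>0$ with the following property. For $\eps,\vartheta\in(0,1/2]$, let $\mathcal A_k$ be the event
\[
\#\{i:x_k^i\in B_{\varrho(u_k)}(x^\star)\}\ge c_1\pi_nN
\qquad\text{and}\qquad
\sum_i|x_k^i-x^\star|\le\frac{C_1NK}{\vartheta}.
\]
Suppose that $|m_k-x^\star|\le2u_k$ on $\mathcal A_k$ for each $k\le K$, and that $N\ge C_1\pi_n^{-1}\log(K/\vartheta)$. Then $\Prob(\mathcal A_0\cap\dots\cap\mathcal A_K)\ge1-\vartheta$.
\end{proposition}

\begin{proof}
Write $r_k:=e^{-\gamma k}$ and $\mathcal E_k:=\mathcal A_0\cap\dots\cap\mathcal A_k$.

\emph{Step 1: independent multipliers.}
Let $R_k^i:=|x_k^i-m_k|$, and write $x_k^i-m_k=R_k^iv_k^i$ with a unit vector $v_k^i$. Take $v_k^i=e_1$ if $R_k^i=0$. Put
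\[
X_k^i:=\big|(1-\lambda\Delta t)v_k^i+\sigma\sqrt{\Delta t}\,\xi_k^i\big|,
\qquad\text{so that}\qquad |x_{k+1}^i-m_k|=X_k^iR_k^i .
\]
By rotational invariance, given the past, the variables $X_k^1,\dots,X_k^N$ are independent copies of $X$. Hence the whole array $(X_k^i)$ is i.i.d.\ and independent of the initial positions. The sums
\[
S_k^i:=\sum_{j<k}(\log X_j^i+\gamma)
\]
are independent centered random walks. Their increments have finite variance and a positive density on $\R$.

\emph{Step 2: many walks end at the right scale.}
The local limit theorem \cite{shepp} states that, for a centered nonlattice walk with variance $V\in(0,\infty)$,
\[
\sqrt k\,\Prob(S_k\in[0,1])\to(2\pi V)^{-1/2}.
\]
These probabilities are all positive here, so $\Prob(S_k\in[0,1])\ge ck^{-1/2}$ for all $k\ge1$.

We now use the cyclic-shift argument of \cite{spitzer}. If $S_k\ge0$, shift the increments cyclically so that they start after a minimum of $S_0,\dots,S_{k-1}$. All partial sums of the shifted sequence are nonnegative. Since the $k$ shifts have the same law,
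\[
\Prob\big(S_1,\dots,S_k\ge0,\ S_k\le1\big)\ge ck^{-3/2}.
\]
Call particle $i$ \emph{active at step $k$} if
\[
1\le|x_0^i-x^\star|\le2,\qquad S_j^i\ge0\ \text{ for all }j\le k,\qquad S_k^i\le1 .
\]
For fixed $k\le K$ these events are independent over $i$, and each has probability at least $P_1:=cK^{-3/2}$. By the Chernoff bound, at least $NP_1/2$ particles are active at step $k$, except with probability $e^{-NP_1/8}$.

\emph{Step 3: active particles reach the target.}
On $\mathcal E_k$ we have, for $j<k$,
\[
|R_{j+1}^i-X_j^iR_j^i|\le|m_{j+1}-m_j|\le4u_j=\frac{r_{j+1}}{3K}.
\]
Let $i$ be active at step $k$, and put $\Pi_j:=\prod_{l<j}X_l^i=r_je^{S_j^i}$. Then $\Pi_j\ge r_j$ for $j\le k$. Dividing the last display by $\Pi_{j+1}$ and summing gives $|R_k^i/\Pi_k-R_0^i|\le1/3$. Also $R_0^i\in[5/6,13/6]$ and $\Pi_k\le e\,r_k$. It follows that
\[
r_k/2\le R_k^i\le7r_k .
\]
Given the past, $x_{k+1}^i$ is therefore Gaussian, with mean within $8r_k$ of $x^\star$ and covariance $\sigma^2\Delta t\,(R_k^i)^2I$. Its density is at least $cr_k^{-n}$ on $B_{r_k}(x^\star)$.

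For $k<K$ we have $r_k\ge\eps$ and $c(r_k/K)^{ps}\le\varrho(u_{k+1})\le r_k$. So the particle lands in $B_{\varrho(u_{k+1})}(x^\star)$ with probability at least
\[
P_2:=cK^{-nps}\eps^{n(ps-1)} .
\]
These landings are conditionally independent, and $P_1P_2\ge c\pi_n$. Apply the Chernoff bound again. For a small enough $c_1$, the probability that $\mathcal E_k$ holds and the first condition of $\mathcal A_{k+1}$ fails is at most $2e^{-c\pi_nN}$. The same bound holds for $\mathcal A_0$, because $\rho_0(B_{\varrho(u_0)}(x^\star))\ge cK^{-nps}$.

\emph{Step 4: first moments.}
On $\mathcal E_k$,
\[
|x_{k+1}^i-x^\star|\le X_k^i\big(|x_k^i-x^\star|+2u_k\big)+2u_k .
\]
Since $\E X<1$ and $\sum_{k<K}4u_k\le1$, induction gives $\E[|x_{k+1}^i-x^\star|\mathbf 1_{\mathcal E_k}]\le C$ for $k<K$. By Markov's inequality, for large $C_1$, the probability that $\mathcal E_k$ holds and the second condition of $\mathcal A_{k+1}$ fails is at most $\vartheta/(4K)$. The same is true at step $0$.

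Enlarge $C_1$ so that $2e^{-c\pi_nN}\le\vartheta/(4K)$. A union bound over the $K+1\le2K$ possible times of a first failure completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Upper bounds}

Both algorithms run through the stages $u=1/2,1/4,\dots$ until $u\le\eps$. A stage receives a point $x$ with $|x-\ts|\le2u$, initially $x=0$. It returns a point within $u$ of $\ts$. There are $O(\log(1/\eps))$ stages, so it suffices to describe one stage and bound its cost. Let $w=w(u)$ and $\delta=\delta(u)$.

\emph{Step 1: a candidate set, built from ranks.}
Divide the cube with center $x$ and side $4u$ into $O(1)$ congruent cubes of diameter $r\in(u/2,u]$. In each cube, query an $(r^p/H^2)$-net with $O(r^{-d(p-1)})$ points. The \emph{score} of the cube is the smallest value of $L$ found.

A cube that meets $\Theta$ has score at most $L_{\min}+r^p/H$. Conversely, by II, any cube with such a score is within distance $r$ of $\Theta$. There are at most $C(u/r)^\kappa$ such cubes. This follows from IV if $\kappa<d$, and by counting all cubes if $\kappa=d$. Keep the $\lceil C(u/r)^\kappa\rceil$ cubes with the best scores, or all cubes if there are fewer. A cube containing $\ts$ is always kept.

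Split each kept cube into $2^d$ cubes and repeat. Stop after the first round with $r\le w$, and let $\mathcal N$ be the set of points queried in that round. It contains a point $y^\circ$ within $\delta/H$ of $\ts$, so
\begin{equation}\label{eq:candidate}
\ell(y^\circ)\le\delta,\qquad g(y^\circ)\le w .
\end{equation}
This step uses only comparisons of $L$. Its cost is
\[
\lesssim\log(1/w)\,(u/w)^\kappa\,w^{-d(p-1)}\lesssim u^{-E}\log(1/u).
\]

\emph{Step 2: finishing with values.}
Among the points of $\mathcal N$ with $L\le\min_{\mathcal N}L+\delta$, return one with the smallest $G$. The point $y^\circ$ is eligible. Hence the output has $\ell\le2\delta$ and $g\le w$, and by Lemma~\ref{lem:far} it is within $u$ of $\ts$. This proves the upper bound in (i).

The remaining steps replace Step 2 by comparisons, assuming $\kappa<d$.

\emph{Step 3: zooming.}
For a point $y$ and $r'\le w/2$, define $\mathrm{Zoom}(y,r')$ as follows. For $r=w,w/2,w/4,\dots$, replace the current point $y$ by a point with the smallest $L$ in an $((r/2)^p/H^2)$-net of $B_r(y)$. Stop after the first round with $r/2\le r'$. The total displacement is at most $2w$, and the cost is $O((r')^{-d(p-1)}\log(1/r'))$.

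If $B_r(y)$ meets $\Theta$, the new point has $\ell\le(r/2)^p/H$, so it is within $r/2$ of $\Theta$. By induction, if the starting point is within $w$ of $\Theta$, then the output $y'$ satisfies
\begin{equation}\label{eq:zoom}
\ell(y')\le(r')^p/H,\qquad\dist(y',\Theta)\le r' .
\end{equation}

\emph{Step 4: a threshold point.}
There is $c_0\in(0,1/2)$ such that every ball $B_r(y)$ with $r\le1/2$ contains a point at distance at least $2c_0r$ from $\Theta$. To see this, cover $\Theta\cap B_{2r}(y)$ by $Hc_0^{-\kappa}$ balls of radius $2c_0r$. The concentric balls of twice that radius have total volume at most $H4^dc_0^{d-\kappa}\vol(B_r)$. As $\kappa<d$, they do not cover $B_r(y)$ when $c_0$ is small, and any uncovered point will do.

Let $r_1:=\delta/(2H)$. A point of $\mathcal N$ with the smallest $L$ is within $w$ of $\Theta$, by \eqref{eq:near} and \eqref{eq:candidate}. Apply $\mathrm{Zoom}(\cdot,r_1)$ to it, obtaining $\bar y$. Let $z$ be a point with the \emph{largest} $L$ in a $(c_0r_1)$-net of $B_{r_1}(\bar y)$. Some net point is at distance at least $c_0r_1$ from $\Theta$, and every net point is within $2r_1$ of $\Theta$. Thus
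\begin{equation}\label{eq:threshold}
(c_0r_1)^p/H\le\ell(z)\le\delta .
\end{equation}
Say that a point $y$ \emph{passes} if $L(\mathrm{Zoom}(y,c_0r_1))\le L(z)$. By \eqref{eq:near}, \eqref{eq:zoom}, \eqref{eq:threshold} and the bound on the displacement,
\begin{equation}\label{eq:test}
\ell(y)\le\delta\quad\Longrightarrow\quad y\text{ passes}\quad\Longrightarrow\quad\dist(y,\Theta)\le3w .
\end{equation}

\emph{Step 5: bisection.}
Sort $\mathcal N=\{y_1,\dots,y_J\}$ by increasing $L$. Let $y_j'$ minimize $G$ over $\{y_1,\dots,y_j\}$. Call the index $j$ \emph{accepted} if $y_j'$ passes, and declare $J+1$ rejected. Since $\ell(y_j')\le\ell(y_j)$, every $j$ with $\ell(y_j)\le\delta$ is accepted. In particular, $1$ is accepted.

Acceptance need not be monotone in $j$. Nevertheless, bisection between an accepted lower index and a rejected upper index finds, after $O(\log J)$ tests, an accepted $j$ such that $j+1$ is rejected. Then either $j=J$ or $\ell(y_{j+1})>\delta$. In both cases $y^\circ\in\{y_1,\dots,y_j\}$, so $g(y_j')\le w$. By \eqref{eq:test}, $\dist(y_j',\Theta)\le3w$. Lemma~\ref{lem:far} now gives $|y_j'-\ts|<u$, and we return $y_j'$.

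Steps 4 and 5 cost
\[
O\big(\delta^{-d(p-1)}\log^2(1/u)\big)=O\big(u^{-dsp(p-1)}\log^2(1/u)\big)
\]
queries. Together with Step 1, this proves the upper bound in (ii).

\subsection{Lower bound for values}

The following conventions apply to this subsection, the next one, and Appendix~\ref{app:nestedlower}. We take $\eps$ small and redefine
\[
w:=\eps^s,\qquad\delta:=w^p,\qquad\text{so that }\delta\le w\le\eps .
\]
To verify II for large $H$, it suffices to show $\dist(\cdot,\Theta)\lesssim\ell+\ell^{1/p}$. We compare runs that use the same random seed. If a second input gives the same answers to all queries made on a first input, the two runs coincide. The first input need not belong to the class, since we may stop any run after $Q$ queries.

Let $P:=(4w\Z\cap[0,\eps])^\kappa\times\{0\}^{d-\kappa}$, and put
\[
\Theta_0:=P\cup(P+10\eps e_1),\qquad D(\theta):=\dist(\theta,\Theta_0),\qquad A:=\{w\le D\le2w\}.
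\]
The set $A$ is a union of annuli with disjoint interiors, one for each point of $\Theta_0$. Hence $\vol(A)\gtrsim(\eps/w)^\kappa w^d$. It consists of two halves of equal volume that are more than $2\eps$ apart. For $y\in A$, define
\[
G:=-\min\{D,w\},\qquad L_0:=\min\{D,\ \delta+(D-3w)_+\},\qquad L_y(\theta):=\min\{L_0(\theta),|\theta-y|\}.
\]

We check that $(L_y,G)$ is in the class. Both functions are $1$-Lipschitz, and $\Theta=\Theta_0\cup\{y\}$. Condition II follows from $D\le L_0+3L_0^{1/p}$. The solution is $y$. Every point of $\Theta_0$ has $g=\eps^s$ and is within $C\eps$ of $y$, which gives III. Condition IV holds because $\Theta_0$ lies in two affine subspaces of dimension $\kappa$.

On $B_\delta(y)$ we have $D\le3w$, so $L_0\le\delta$ there. By the Lipschitz bound, $L_0(\theta)\le|\theta-y|$ outside this ball. Thus $L_y$ and $L_0$ have the same germs outside $B_\delta(y)$.

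Draw $y$ uniformly from $A$, and run an algorithm with $Q$ queries on $(L_0,G)$. This run is independent of $y$. Its output is within $\eps$ of $y$ with probability at most $1/2$. One of its queries lies in $B_\delta(y)$ with probability at most $Q\vol(B_\delta)/\vol(A)$. A success probability of $2/3$ on every $(L_y,G)$ therefore requires
\[
Q\gtrsim(\eps/w)^\kappa(w/\delta)^d=\eps^{-E}.
\]
This completes (i).

\subsection{Lower bound for ranks when $\kappa<d$}

Since $Q_{\rm rank}\ge Q_{\rm val}$, it remains to obtain the exponent $dsp(p-1)$. Let $a:=-4we_1$, $b:=10\eps e_1$ and $\Theta_0:=\{a,b\}$. Define
\[
G(\theta):=\min\{|\theta|,\ 2w+|\theta-b|,\ 1\},\qquad
L_0(\theta):=\min\{\dist(\theta,\Theta_0),\ \delta+(|\theta|-2\delta)_+\}.
\]
The function $L_0$ vanishes exactly on $\Theta_0$ and equals $\delta$ on $B_{2\delta}(0)$. Where its second branch is active,
\[
\dist(\theta,\Theta_0)\le|\theta|+4w\le L_0+5w\le L_0+5L_0^{1/p}.
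\]
So II holds. As $G(a)=4w$, $G(b)=2w$ and $|a-b|\le14\eps$, the pair $(L_0,G)$ is in the class and has solution $b$.

We now compress the small values of $L_0$ and add a narrow well. For $y\in B_\delta(0)$, set
\[
f(t):=\delta^{p-1}\min\{t,\delta\}+(t-\delta)_+,\qquad L_y(\theta):=\min\{f(L_0(\theta)),\ |\theta-y|\}.
\]
The function $f$ is strictly increasing and $1$-Lipschitz. The minimizers of $L_y$ form the set $\Theta_y=\{a,b,y\}$. Condition II is clear where the branch $|\theta-y|$ is active. For the other branch there are three cases.
\begin{itemize}
\item If $L_0<\delta$, then $L_0=\dist(\theta,\Theta_0)$ and $f(L_0)\ge L_0^p$.
\item If $\delta\le L_0<2\delta$, then $\dist(\theta,\Theta_y)\le4\delta$ and $f(L_0)\ge\delta^p$.
\item If $L_0\ge2\delta$, then $f(L_0)\ge L_0/2$, and the bound for $L_0$ applies.
\end{itemize}
Also $G(y)\le w$, and $\Theta_y$ has diameter at most $14\eps$. Hence $(L_y,G)$ is in the class and has solution $y$, with $|y-b|>2\eps$.

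On $B_{\delta^p}(y)\subset B_{2\delta}(0)$ we have $f\circ L_0=\delta^p$. By the Lipschitz bound, $L_y=f\circ L_0$ outside $B_{\delta^p}(y)$. There, $L_y$ and $L_0$ induce the same ordering.

Draw $y$ uniformly from $B_\delta(0)$. The runs of a rank-based algorithm on the two instances differ with probability at most $Q\delta^{d(p-1)}$. No output is correct for both instances. Success with probability $2/3$ on both therefore forces
\[
Q\ge\tfrac13\delta^{-d(p-1)}=\tfrac13\eps^{-dsp(p-1)}.
\]
This completes (ii).

\subsection{Impossibility for ranks when $\kappa=d$}

We compose $L$ with a random function that has many zeros, yet is increasing on any given finite set with high probability.

Let $v$ be uniform in $B_{1/8}(0)$, and put $a:=v-e_1/2$ and $b:=v+e_1/2$. Let $G(\theta)$ be the first coordinate of $\theta$, clipped to $[-1,1]$, and let
\[
L(\theta):=\min\{|\theta-b|,\ \tfrac14+|\theta-a|,\ \tfrac12\}.
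\]
Then $\Theta=\{b\}$ and $\min\{|\theta-b|,1\}\le4L(\theta)$. So $(L,G)$ is in the class for all $p,s\ge1$ and $H\ge4$.

Let $U$ be uniform on $[0,1]$ and independent of everything else. For $M\ge1$, define
\[
T_M:=\{t\in[0,\tfrac14]:e^{M(1-t)}-U\in\Z\}\cup\{\tfrac14\},\qquad
f_M(t):=\dist(t,T_M),\qquad L_M:=f_M\circ L .
\]
The minimizers of $L_M$ form the set $\Theta_M=\{a\}\cup\{\theta:|\theta-b|\in T_M\}$. Considering the inside and the outside of $B_{1/4}(b)$ separately shows that
\[
L_M=\min\{\dist(\cdot,\Theta_M),\tfrac14\}.
\]
On $B_{1/4}(b)$ we have $G\ge G(a)+3/4$. Hence $(L_M,G)$ is also in the class for all $p,s\ge1$ and $H\ge4$, and its solution is $a$.

Fix $t\in[0,1/4)$ and put $h_M:=M^{-1}e^{-M(1-t)}$. For large $M$, the derivative of $t'\mapsto e^{M(1-t')}$ has modulus between $1/(2h_M)$ and $2/h_M$ on $[t-2h_M,t+2h_M]$. Consequently
\[
\tfrac12h_M\dist\big(e^{M(1-t)}-U,\Z\big)\le f_M(t)\le2h_M .
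\]
The distance on the left is uniform on $[0,1/2]$. It follows that $M^{-1}\log f_M(t)\to t-1$ in probability. This limit is negative and strictly increasing in $t$. For $t>1/4$ we have $f_M(t)=t-1/4$. Thus, on any fixed finite subset of $[0,1/2]\setminus\{1/4\}$, the function $f_M$ is strictly increasing with probability tending to one.

Run a rank-based algorithm on $(L,G)$. The function $G$ does not depend on $v$, and each query has finitely many possible rank answers. So, given the random seed, all points that the algorithm could ever query form a countable set that does not depend on $v$. Each fixed point satisfies $L=1/4$ with probability zero. Almost surely, then, the run makes finitely many queries and none has $L=1/4$.

This run is independent of $U$. By dominated convergence, it coincides with the run on $(L_M,G)$ with probability tending to one as $M\to\infty$. Since $|a-b|=1>2\eps$, the two average success probabilities sum to at most $1+o(1)$. This proves (iii). \qed

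\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

Apply Proposition~\ref{prop:cover} with $n=d$ and $x^\star=\ts$, and take $c:=c_1\psi(0)$. On $\mathcal A_k$, at least $\beta N/\psi(0)$ particles lie in $B_{\varrho(u_k)}(\ts)$. Lemma~\ref{lem:laplace}(i) gives
\[
|m_k-\ts|\le u_k+Ce^{-4\Lambda}\frac{NK}{\vartheta}.
\]
For $k\le K$ we have $u_k\gtrsim\eps/K$, and $K\lesssim1/\eps$. The last term is therefore at most $u_k$ once $\Lambda\ge C\log(N/(\vartheta\eps))$ with a large enough $C$. This verifies the hypothesis of the proposition.

Hence, with probability at least $1-\vartheta$, all the events $\mathcal A_k$ hold, and $|m_k-\ts|\le2u_k\le e^{-\gamma k}$ for every $k\le K$. The run evaluates $N(K+1)$ points, which gives the stated cost. \qed

\section{Proof of Theorem~\ref{thm:nested}}\label{app:nested}

\subsection{Convergence and upper bound}

Apply Proposition~\ref{prop:cover} to the outer swarm, with $x^\star=\phi^\star$. On $\mathcal A_k$, Lemma~\ref{lem:laplace}(ii) gives
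\[
|m_k-\phi^\star|\le|\widehat z_k-z^\star|\le u_k+CM_k^2e^{-4\Lambda}\frac{NK}{\vartheta}.
\]
Since $M_k\lesssim(K/\eps)^{dps}$, the right side is at most $2u_k$ for $\Lambda\ge C\log(N/(\vartheta\eps))$. The proposition now proves (i).

The number of queries is $N\sum_{k\le K}M_k$. For $\vartheta=1/3$ and the smallest admissible $N$, this is $O(\eps^{-n(ps-1)-dps}\log^C(1/\eps))$.

\subsection{Lower bound}\label{app:nestedlower}

Again let $w=\eps^s$ and $\delta=w^p$. We hide a narrow lower-level well over every value of $\phi$, except for a known lattice and one unknown point.

\emph{Step 1: the instances.}
Let $Z:=4w\Z^n$ and $\mathcal C:=(\delta/\sqrt n)\Z^n$. The set $\mathcal C$ is a $(\delta/2)$-net of $\R^n$. Fix $M\gtrsim\delta^{-d}$ sites in $[1/2,1]^d$ at mutual distance at least $3\delta$. For each $x\in\mathcal C$, choose a site $y_x$ uniformly and independently. Put
\[
V(z):=\max_{x\in\mathcal C}\,2\big(\delta-|z-(x,y_x)|\big)_+ .
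\]
Then $\max_\theta V(\phi,\theta)\ge\delta$ for every $\phi$.

Let $R:=4\sqrt n+4$ and $A:=\{\phi:|\phi|\le R\eps,\ \dist(\phi,Z)\ge w\}$. Every period cell of $Z$ that meets $B_{4\eps}(0)$ lies in $B_{R\eps}(0)$, and $A$ occupies at least half of it. Hence $\vol(A)\ge2\vol(B_\eps)$. For $a\in A$, define
\begin{gather*}
h_a(\phi):=\min\{\delta,\ \dist(\phi,Z\cup\{a\})\},\qquad L_a(\phi,\theta):=-\min\{V(\phi,\theta),\,h_a(\phi)\},\\
G(\phi,\theta):=|\theta|-\min\{\dist(\phi,Z),w\}+\min\{(|\phi|-R\eps)_+,1\}.
\end{gather*}
Let $L_\varnothing$ be defined like $L_a$, with $Z$ in place of $Z\cup\{a\}$.

\emph{Step 2: the instances $(L_a,G)$ satisfy Assumption~\ref{ass:param}.}
Condition I is clear. We have $\min_\theta L_a(\phi,\theta)=-h_a(\phi)$, so
\[
\ell=(h_a-V)_+,\qquad\Gamma=\{V\ge h_a\}.
\]
Suppose first that $V(z)>0$, and move $z$ at unit speed toward a maximizing center $(x,y_x)$. The corresponding term of $V$ increases at rate $2$, while $h_a$ changes at rate at most $1$. The center lies in $\Gamma$. Hence $\dist(z,\Gamma)\le\ell(z)$.

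Suppose next that $V(z)=0$. Then $\ell(z)=h_a(\phi)$, and $\dist(z,\Gamma)\le\dist(\phi,Z\cup\{a\})$. The latter distance equals $\ell(z)$ if $\ell(z)<\delta$. Otherwise it is at most $2\sqrt n\,w=2\sqrt n\,\ell(z)^{1/p}$. This proves II.

For III, put $z^\star:=(a,0)\in\Gamma$. Then $G(z^\star)=-w$, and $g\ge|\theta|$ everywhere. A point of $\Gamma$ is of at least one of three types.
\begin{itemize}
\item If $V>0$, then $g\ge|\theta|\ge1/4$.
\item If $\phi=a$, then $g=|z-z^\star|$.
\item If $\phi\in Z$, then $g=|\theta|+\eps^s+\min\{(|\phi|-R\eps)_+,1\}$, while $|z-z^\star|\le|\theta|+2R\eps+(|\phi|-R\eps)_+$.
\end{itemize}
In each case $\min\{|z-z^\star|,1\}^s\lesssim g$.

\emph{Step 3: few wells are found.}
Run an algorithm with $Q$ queries on $(L_\varnothing,G)$. Say that $x\in\mathcal C$ is \emph{found} if some query lies in $B_\delta((x,y_x))$. A query $(\phi,\theta)$ has $O(1)$ points of $\mathcal C$ within $\delta$ of $\phi$, and at most one site within $\delta$ of $\theta$. Its answer is therefore determined by $O(1)$ probes of the form ``is $y_x$ equal to this site?'' The run makes at most $T=O(Q)$ distinct probes, and every found $x$ has a successful probe.

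At most $2T/M$ points $x$ receive more than $M/2$ probes. Given the past, each of the first $M/2$ probes at a given $x$ succeeds with probability at most $2/M$. So the expected number of found points is at most $4T/M\lesssim Q\delta^d$.

\emph{Step 4: conclusion.}
Draw $a$ uniformly from $A$, independently of this run. The functions $L_a$ and $L_\varnothing$ can differ at $(\phi,\theta)$ only if $V(\phi,\theta)>0$ and $|\phi-a|\le\delta$. The runs on the two inputs therefore coincide unless $a$ is within $2\delta$ of a found point. That event has probability $O(Q\delta^d(\delta/\eps)^n)$.

The $\phi$-component of the output on $(L_\varnothing,G)$ is within $\eps$ of $a$ with probability at most $1/2$. A success probability of $2/3$ on every $(L_a,G)$ thus requires
\[
Q\gtrsim\delta^{-d}(\eps/\delta)^n=\eps^{-n(ps-1)-dps}.
\]
This completes the proof. \qed

\section{Limitations}\label{app:limits}

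The results are worst-case statements in fixed dimension with exact evaluations. The constants, and the powers of the logarithms in the particle bounds, depend on the dimension. The algorithms use the constants of the class.

The lower bounds are proved for Assumptions~\ref{ass:class} and \ref{ass:param}. Subclasses may be easier, for example those with smooth objectives or with the stronger tube condition of \cite{chao}. For $\kappa<d$, the optimal rates are attained by refinement algorithms, and we do not claim that SCB$^2$O attains them. Finally, Theorems~\ref{thm:soft} and \ref{thm:nested} control the consensus point up to step $K$. They make no statement about the empirical mean of the swarm or about later steps.

\end{document}
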